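# Frequency Bias at Finite Width: How Dense Regions Slow Down and Corrupt Learning in Sparse Ones

Claude

*Autonomous unpublished manuscript*

## Abstract

The Neural Tangent Kernel (NTK) model predicts that a ReLU network learns frequency $\kappa$ at a point $x\in\mathbb S^{d-1}$ in time $\kappa^d/p(x)$, where $p$ is the input density. We determine what replaces this local law at width $m\asymp\kappa^{d-1}$, where the number of parameters is comparable to the number of harmonics of frequency at most $\kappa$. For two-layer networks with bias in the lazy regime, in every dimension $d\ge3$, we find the exact high frequency limit of the error in each region throughout training. It is governed by a nonlinear equation that integrates the density along the kinks of the neurons. In a region of small density $p^*$, the local law holds if and only if $m\gg(\kappa^d/p^*)^{1-1/d}$. Between $\kappa^{d-1}$ and this width, the rate of learning is multiplied by the probability that a kink through $x$ avoids the dense region. When $\kappa^{d-1}\le m\ll\kappa^{d-1}(p^*)^{-1/d}$, training increases the error in the sparse region by an unbounded factor.

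## 1. Introduction

Where in the input space does a network learn a given frequency, and when? Basri et al. (2020) proposed that frequency $\kappa$ is learned at $x$ in time $\kappa^d/p(x)$. They proved a global version of this statement on the circle and supported the general case by experiments. We call it the *local law*, since it says that data far from $x$ has no effect on learning at $x$.

The local law describes an infinitely wide network, in which every region has an unlimited supply of neurons. In a finite network the regions share them. A ReLU neuron contributes high frequencies along its kink, the set on which it switches on. A kink runs through dense and sparse regions alike, and the same $d+1$ parameters must serve all of them.

We solve this competition exactly for the two-layer architecture of Basri et al., trained by gradient descent (GD) in the lazy regime. The width is $m\approx\mu\kappa^{d-1}$ for any constant $\mu>0$, and the sample size need only exceed it by logarithmic factors. Theorem 1 gives the limit, as $\kappa\to\infty$, of the test error, of the error in any region, and of the unlearned part of the target at each point. The local law appears as $\mu\to\infty$. For finite $\mu$, adding data anywhere slows learning everywhere else.

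We then consider a region whose density $p^*$ tends to zero. Theorem 2 identifies three effects.

1. The local law holds there exactly when $\mu\gg(p^*)^{-(1-1/d)}$.
2. For $1\ll\mu\ll(p^*)^{-(1-1/d)}$, every neuron whose kink touches the dense region is used up by it. The sparse region learns with the remaining neurons. With one sparse hemisphere in $\mathbb S^2$, learning is about eleven times slower than predicted at its pole, and arbitrarily slower near the equator.
3. For $1\le\mu\ll(p^*)^{-1/d}$, fitting the dense region makes the error in the sparse region far larger than it was before training.

Basri et al. observed that under a non-uniform density one stopping time cannot suit all regions. The third effect shows a further cost at finite width. Even with noiseless labels, stopping on the time scale of the dense region can leave the sparse region much worse off than not training at all.

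## 2. Prior work

The NTK was introduced by Jacot et al. (2018). Its frequency bias for uniform data was quantified by Basri et al. (2019) and Cao et al. (2019), and for deep networks by Bietti & Bach (2021). For non-uniform data, Li et al. (2023) obtained eigenvalue decay rates, and Bowman & Montúfar (2022) bounded the distance between a wide network and its kernel dynamics. Local asymptotics of a fixed kernel under a variable density go back to Widom (1963) and Silverman (1984); see also Pauwels et al. (2018). These works describe the limiting kernel, or networks close to it.

At smaller widths, Bach (2017) and Liu et al. (2025) give approximation rates for linearized networks. Exact formulas for random features are known in high dimension (Mei & Montanari, 2022) and under Gaussian or concentration assumptions on the features (Jacot et al., 2020; Defilippis et al., 2024; Oliveira & Paquette, 2026). In the latter formulas the width acts on the mean predictor through one number, an effective ridge. Wen et al. (2025) exhibit a failure of Gaussian equivalence for non-quadratic losses in high dimension. In our setting the effective ridge becomes a function of position and direction. To our knowledge, neither the equation for this function nor the three effects above have appeared before.

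Our proof borrows several ideas. The leave-one-out method is standard (Silverstein & Bai, 1995), and contraction in a multiplicative metric was used for deterministic equivalents by Louart & Couillet (2018). Lemma 4 is the large values argument of Halász and Montgomery (Montgomery, 1971). Lemma 5 adapts the multilevel sampling of Krieg (2019). That a large initial scale gives lazy training at any width is due to Chizat et al. (2019).

## 3. Preliminaries

Fix $d\ge3$. Write $\mathbb S=\mathbb S^{d-1}$, $dx$ for its surface measure, and $\tilde x=(x,1)$. The network is

$$f(x;W)=\frac1{\sqrt m}\sum_{r=1}^m v_r\big[\sigma(W_r\cdot\tilde x)-\sigma(W_r^{(0)}\cdot\tilde x)\big],\tag{1}$$

where $\sigma$ is the ReLU and the signs $v_r=\pm1$ are fixed. The weights and biases are initialized independently as $W_r^{(0)}\sim\mathcal N(0,\tau^2I_{d+1})$. It matters below that the initial biases are random.

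We draw $x_1,\dots,x_n$ independently from a density $p$ and run GD on $\frac1{2n}\sum_i(g(x_i)-f(x_i;W))^2$ with a fixed step $\eta\in(0,\frac12]$. The residual after $t$ steps is $r_t=g-f(\cdot\,;W^{(t)})$. We let $\kappa\to\infty$ with

$$\frac m{\kappa^{d-1}}\to\mu\in(0,\infty),\quad \frac{\eta t}{\kappa^d}\to T\in(0,\infty),\quad\frac n{\kappa^{d-1}\log^2\kappa}\to\infty,\quad\tau\ge mn\kappa^d.\tag{2}$$

The last condition enforces lazy training and is not optimized.

**Targets.** Let $U$ be the set of pairs $(x,u)$, where $u$ is a unit tangent vector at $x$. Let $du$ be the uniform probability measure on these vectors. The target $g=g_\kappa$ has frequency $\kappa$ and *profile* $\omega$, a finite measure on $U$, if

$$\int g^2dx\to\omega(U),\qquad\langle \mathrm{Op}(b)g,g\rangle\to\int_Ub\,d\omega\quad\text{for all }b\in C_c^\infty(T^*\mathbb S).\tag{3}$$

Here $\mathrm{Op}$ is semiclassical quantization at scale $h=1/\kappa$ (Zworski, 2012). The profile records where $g$ lives and in which directions it oscillates. Every sequence of normalized spherical harmonics of degree $\kappa$ has a subsequence with a profile. Random harmonics almost surely have the *uniform* profile $dx\,du/|\mathbb S|$ (cf. Zelditch, 1992).

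A bounded Borel function on $\mathbb S$ is *regular* if its discontinuities are null for both $dx$ and $\omega$. We assume that $p$ is regular and bounded away from zero. This covers continuous densities with any profile and piecewise constant densities with the uniform profile.

**Kinks.** The direction $\theta_r$ of $W_r^{(0)}$ is uniform on $\mathbb S^d$. A neuron $\theta=(w,b)$ is active on $B_\theta=\{x:\theta\cdot\tilde x>0\}$. It is *cutting* if $|b|<|w|$. Its kink $C_\theta=\partial B_\theta$ is then a sphere of dimension $d-2$, with inner unit normal $\mathbf n_\theta$. Otherwise we set $C_\theta=\emptyset$.

We write $\mathbb E_{x,u}$ for the average over a typical kink through $x$ with normal $u$. Explicitly,

$$\theta\propto(\rho u+Zx,\,-Z),\tag{4}$$

where $Z\sim\mathcal N(0,\frac12)$ and $\rho$ is the length of an independent standard Gaussian vector in $\mathbb R^d$. This law arises by conditioning a Gaussian $(w,b)$ on $w\cdot x+b=0$ and weighting by the length of the tangential part of $w$. The Kac–Rice formula therefore reads

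$$\mathbb E\int_{C_\theta}\varphi(\theta,y)\,dy=\gamma_d\int_U\mathbb E_{x,u}\varphi(\theta,x)\,du\,dx,\qquad\gamma_d=\frac{\Gamma(d/2)}{\sqrt{2\pi}\,\Gamma(\frac{d-1}2)}.\tag{5}$$

We also use the constants

$$c_d=\frac{2\gamma_d(2\pi)^{d-1}}{\pi|\mathbb S^{d-2}|},\qquad e_d=\frac{c_d^{-1/d}}{d\sin(\pi/d)}.$$

## 4. The learning curve of a finite network for non-uniform distributions

### 4.1. An explicit equation for the available neurons

For $s>0$ consider the following system for a function $a_s$ on $U$:

$$a_s(x,u)=\tfrac12\,\mathbb E_{x,u}\big[\tilde x^T(I+Q_\theta)^{-1}\tilde x\big],\tag{6}$$

$$Q_\theta=\frac{e_d}\mu\int_{C_\theta}\frac{(s\,p(y))^{1-1/d}}{a_s(y,\mathbf n_\theta(y))^{1/d}}\;\tilde y\tilde y^T\,dy.\tag{7}$$

The matrix $Q_\theta$ is the load that the data along the kink places on neuron $\theta$ at time scale $s\kappa^d$. The number $a_s(x,u)\le1$ measures how much of the neurons through $(x,u)$ remains available.

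**Proposition 1.** *The system (6)–(7) has a unique positive continuous solution that is even in $u$. If $p$ is continuous at $x$, there is a unique probability measure $\nu_{x,u}$ on $[0,\infty)$ such that*

$$\int\frac{d\nu_{x,u}(\lambda)}{1+s\lambda}=\frac1{1+c_d\,s\,p(x)\,a_s(x,u)}\qquad\text{for all }s>0.\tag{8}$$

We define the local learning curve by

$$F(T;x,u)=\int e^{-T\lambda}\,d\nu_{x,u}(\lambda).\tag{9}$$

Thus (8) is the average of $F$ over an exponentially distributed time with mean $s$. The local law corresponds to $a_s\equiv1$, that is, to $F=e^{-c_dTp(x)}$.

### 4.2. Time to convergence

**Theorem 1.** *Under (2) and (3), for every regular function $\chi$ the following limits hold in probability:*

$$\int\chi\,g\,r_t\,dx\to\int_U\chi(x)F(T;x,u)\,d\omega,\tag{10}$$

$$\int p\,r_t^2\,dx\to\int_Up(x)F(2T;x,u)\,d\omega,\tag{11}$$

$$\int\chi\,r_t^2\,dx\to\mathcal E_\chi(T).\tag{12}$$

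*The limit $\mathcal E_\chi$ is deterministic. It is given by (22), through a $2\times2$ version of (6)–(7).*

Here (10) is the unlearned part of the target in a region, (11) is the test error, and (12) is the full error in a region.

The proof is in Appendices A–C, and its idea is as follows. Kinks form a $d$-parameter family, and there are only about $\kappa^{d-1}$ neurons. At resolution $1/\kappa$, a typical neuron therefore has no near duplicate. It interacts weakly with many other neurons, so its load concentrates. The finite network then behaves like an infinite one whose neurons are reweighted by $(I+Q_\theta)^{-1}$. The reweighted kernel is a pseudodifferential operator, and evaluating its resolvent on a single neuron gives (7).

**Proposition 2.**

*(a) We have $1-C_d(s\sup p)^{1-1/d}/\mu\le a_s\le1$. Hence $F\to e^{-c_dTp(x)}$ as $\mu\to\infty$.*

*(b) There is a function $\alpha$, independent of $\mu$ and bounded away from $0$ and $\infty$, such that*
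$$\lim_{T\to\infty}F(T;x,u)=\big(1+c_d\,\mu^{d/(d-1)}p(x)\,\alpha(x,u)\big)^{-1}.$$

*(c) If $p$ is increased on any set of positive measure, without renormalizing, then $a_s$ strictly decreases at every $(x,u)$.*

*(d) For any $s$ and $\mu$, the function $a_s$ is constant if and only if $p$ is uniform.*

By (b), learning reaches a plateau on the time scale $\kappa^d$. By (c) and (8), new data slows the time-averaged learning curve at every point whose own density is unchanged, however far away it is. By (d), no non-uniform density can be described by a single effective ridge.

## 5. Sparse regions

Let $\Omega\subsetneq\mathbb S$ be a nonempty open set with smooth boundary. Let $p=p^*$ on $\Omega$, let $p$ be constant on the complement, and let the profile be uniform. We take the limit of Theorem 1 first and then let $p^*\to0$, with $\mu$ allowed to depend on $p^*$.

The local law predicts that at time $T/p^*$ the residual on $\Omega$ is $e^{-c_dT}g$. Let $\mathcal D(T)$ be the limit of $\int_\Omega(r_t-e^{-c_dT}g)^2dx$ when $\eta t/\kappa^d\to T/p^*$. It exists by Theorem 1. For $x\in\Omega$ define

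$$V(x,u)=\Pr\nolimits_{x,u}(C_\theta\subset\Omega).$$

**Theorem 2.** *As $p^*\to0$ the following hold.*

*(i) $\mathcal D(T)\to0$ for every $T>0$ if and only if $\mu\,(p^*)^{1-1/d}\to\infty$.*

*(ii) If $\mu\to\infty$ and $\mu\,(p^*)^{1-1/d}\to0$, then for all $x\in\Omega$, $u$ and $T$,*
$$F(T/p^*;x,u)\to e^{-c_dT\,V(x,u)}.$$

*(iii) There is $c=c(d,\Omega)>0$ such that, for all $\mu\ge1$ and $p^*\le1/|\mathbb S|$,*
$$\int_0^\infty e^{-T}\,\mathcal E_{1_\Omega}(T)\,dT\ge\frac c{\mu\,(p^*)^{1/d}}.$$

The error on $\Omega$ before training is $|\Omega|/|\mathbb S|<1$. So (iii) gives an unbounded increase when $\mu(p^*)^{1/d}\to0$.

In regime (ii), the time to learn the target at $(x,u)$ is $\kappa^d/(p(x)V(x,u))$. The factor $V$ is explicit for the two hemispheres used in the experiments of Basri et al. (2020). Let $\Omega=\{x_d>0\}$. The kink (4) misses the equator exactly when $\rho^2+Z^2-(\rho u_d+Zx_d)^2<Z^2$, so

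$$V(x,u)=\Pr\big(|u_d+x_dZ/\rho|>1\big).\tag{13}$$

At the pole of $\mathbb S^2$ this equals $1-\frac2\pi(\arctan\sqrt2+\frac{\sqrt2}3)\approx0.092$. Near the equator it is of order $x_d^{\,d}$ for $|u_d|\le\frac12$. The delay relative to the local law is therefore unbounded.

## 6. Conclusion

We have derived the exact interaction of frequency, density and width for lazily trained two-layer ReLU networks. The time $\kappa^d/p^*$ comes with a matching width $(\kappa^d/p^*)^{1-1/d}$. Below that width, learning in a sparse region depends on where the dense regions lie, and fitting those regions can damage it.

The results are asymptotic and do not cover feature learning or deep networks. They also exclude the circle and zero initial biases. In those two cases neurons interact strongly with a few neighbors, and Lemma 4 is not available.

## A. The fixed point equation

We use two geometric facts.

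**(G1)** If $E\subset C_\theta$ has positive measure, the vectors $\tilde y$, $y\in E$, span $\theta^\perp$. Indeed, $C_\theta$ is a sphere of dimension at least one, so any other hyperplane meets it in a null set.

**(G2)** The finite measure $E\mapsto\mathbb E_{x,u}|C_\theta\cap E|$ has the same null sets as $dx$. Indeed, stereographic projection from $x$ maps the kinks (4) to parallel hyperplanes with offset $Z/\rho$, and this offset has a positive density. These measures are rotations of one another, so they are absolutely continuous uniformly in $(x,u)$.

To obtain (12) we need $N\in\{1,2\}$ outputs. A *weight* is a Borel field $P(x)$ of symmetric $N\times N$ matrices with $cI\preceq P\preceq CI$. Put $X_x=I_N\otimes\tilde x^T$, so that $X_xX_x^T=2I$. Let $\mathcal K$ be the cone of continuous, positive definite $N\times N$ fields on $U$ that are even in $u$. For $a\in\mathcal K$ and $\epsilon\in[0,1]$ define

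$$\begin{aligned}
\Xi(P,a)&=\frac1\pi\int_0^\infty\big(P^{-1}+c_d\,a\,\zeta^{-d}\big)^{-1}\frac{d\zeta}{\zeta^2},\\
Q_\theta[a]&=\frac1\mu\int_{C_\theta}X_y^T\,\Xi\big(P(y),a(y,\mathbf n_\theta)\big)X_y\,dy,\\
\mathcal Ta(x,u)&=\epsilon I+\tfrac12\mathbb E_{x,u}\big[X_x(I+Q_\theta[a])^{-1}X_x^T\big].
\end{aligned}\tag{14}$$

For $N=1$ the first integral equals $e_dP^{1-1/d}a^{-1/d}$. So (6)–(7) is the equation $a=\mathcal Ta$ with $P=sp$ and $\epsilon=0$.

**Lemma 1.** *The map $\mathcal T$ has a unique fixed point in $\mathcal K$, and it decreases when $P$ increases. Fixed points converge uniformly when $\mu$ and $\epsilon$ converge and $P$ converges a.e. with uniform bounds. If $P=P_0+\delta P_1$ with $P_1$ bounded, the fixed point is differentiable in $\delta$ in the uniform norm.*

*Proof.* For fixed $a$, replacing $P$ by $P'$ changes $\mathcal Ta(x,u)$ by at most $C\,\mathbb E_{x,u}\int_{C_\theta}\|P-P'\|$. By (G2), $\mathcal Ta$ converges uniformly under the stated convergence of parameters. It is continuous when $P$ is continuous, and hence for every weight. Thus $\mathcal T$ maps $\mathcal K$ to itself.

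The function $\Xi$ decreases in $a$ and increases in $P$. Rescaling $\zeta$ gives $\Xi(P,\lambda a)=\lambda^{-1/d}\Xi(P,a)$. So $\mathcal T$ increases in $a$, decreases in $P$, and satisfies $\mathcal T(\lambda a)\preceq\lambda^{1/d}\mathcal Ta$ for $\lambda\ge1$. It is therefore a contraction with ratio $1/d$ for the complete metric
$$\log\inf\{\lambda:\lambda^{-1}a\preceq a'\preceq\lambda a\}.$$
This gives existence, uniqueness, monotonicity and continuity.

Finally, $\mathcal T$ is $C^1$ in $(\delta,a)$. At the fixed point its derivative in $a$ has norm at most $1/d$ for the norm $\sup\|a^{-1/2}\dot a\,a^{-1/2}\|$. The implicit function theorem applies. ∎

## B. The kernel of reweighted neurons

In this appendix $P$ is smooth and $h=1/\kappa$. Define maps from $\mathbb R^{N(d+1)}$ to $L^2(\mathbb S;\mathbb R^N)$ by

$$(\Psi_\theta v)(x)=1_{B_\theta}(x)P(x)^{1/2}X_xv,\qquad\psi_\theta=\sqrt{\kappa^d/m}\,\Psi_\theta.$$

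For a bounded positive semidefinite matrix field $A(\theta)$ put

$$H_A=\mathbb E[\Psi_\theta A\Psi_\theta^*],\qquad G_A=(I+\kappa^dH_A)^{-1},\qquad a_A=\tfrac12\mathbb E_{x,u}[X_xAX_x^T].$$

We write $H=H_I$ and $[f]^2=\langle f,G_If\rangle$. We call $A$ even if $A(-\theta)=A(\theta)$.

We use the following standard facts (Taylor, 1996, Ch. 7; Zworski, 2012, Ch. 14). Errors are in operator norm on $L^2$, and $L=(1-\Delta)^{1/2}$.

**(P1)** Suppose a kernel is smooth off the diagonal and extends smoothly to $r=0$ in polar coordinates $y=\exp_x(rv)$, with a value there independent of $v$. Then it defines a classical pseudodifferential operator of order $-d$. Its principal symbol is the Fourier transform, in $z=rv$, of the term linear in $r$.

**(P2)** For compactly supported symbols, $\mathrm{Op}$ respects products, adjoints and changes of coordinates up to $O(h)$. For $\beta\in C_c^\infty(0,\infty)$ we have $\beta(hL)=\mathrm{Op}(\beta(|\xi|))+O(h)$.

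**(P3)** If $K$ is classical of order $-d$ with principal symbol $k$, and $b\in C_c^\infty(T^*\mathbb S\setminus0)$, then $h^{-d}K\,\mathrm{Op}(b)=\mathrm{Op}(kb)+O(h)$. This is the composition formula, since $h^{-d-1}b(x,h\xi)$ is a bounded family of symbols of order $d+1$.

**Lemma 2.** *If $A$ is smooth and even, then $H_A$ is classical of order $-d$, with principal symbol*

$$k_A(x,\xi)=c_d\,|\xi|^{-d}P^{1/2}a_A(x,\xi/|\xi|)P^{1/2}.\tag{15}$$

*Moreover $H\succeq cL^{-d}$, and for $b\in C_c^\infty(T^*\mathbb S\setminus0)$,*

$$G_A\,\mathrm{Op}(b)=\mathrm{Op}\big((I+k_A)^{-1}b\big)+O(h).\tag{16}$$

*Proof.* Take $P=I$ first. The kernel is $X_x\,\mathbb E[1_{B_\theta}(x)1_{B_\theta}(y)A]\,X_y^T$. Write $\tilde x=\sqrt2e_1$ and $\tilde y=\sqrt2(e_1\cos\vartheta+e_2\sin\vartheta)$ with $e_1,e_2$ orthonormal. Then $\sin(\vartheta/2)=\sin(r/2)/\sqrt2$. In particular $\vartheta\le\pi/2$, and $(e_1,e_2,\vartheta)$ is smooth off the diagonal and up to $r=0$. The expectation is an integral over those $\theta$ whose polar angle in the plane $(e_1,e_2)$ lies in $(\vartheta-\frac\pi2,\frac\pi2)$. It is smooth in $(e_1,e_2,\vartheta)$, so (P1) applies.

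Next,
$$1_B(x)1_B(y)=\tfrac12\big(1_B(x)+1_B(y)-|1_B(x)-1_B(y)|\big).$$
The first two terms give smooth kernels. For Gaussian $(w,b)$, the last term is nonzero when $w\cdot x+b$ lies between $0$ and $-w\cdot(y-x)$. Conditioning as in (4) shows that its contribution linear in $r$ is
$$-\gamma_d\int|u\cdot z|\,a_A(x,u)\,du.$$
Insert $-|u\cdot z|=\frac1\pi\int_{\mathbb R}(\cos(\zeta u\cdot z)-1)\zeta^{-2}d\zeta$ and substitute $\xi=\zeta u$. Since $a_A$ is even, this gives (15).

For $A=I$ the kernel is $\frac{1+t}{2\pi}\big(\frac\pi2+\arcsin\frac{1+t}2\big)$ with $t=x\cdot y$. All its Taylor coefficients in $t$ are positive, so its eigenvalue on each space of harmonics is positive. It differs from $c_dL^{-d}$ by an operator of order $-d-1$. Hence $H\succeq cL^{-d}$.

Multiplication by $P^{1/2}$ is an isomorphism of every Sobolev space, which gives both claims for general $P$. Finally, (P3) gives $(I+\kappa^dH_A)\mathrm{Op}((I+k_A)^{-1}b)=\mathrm{Op}(b)+O(h)$. Applying the contraction $G_A$ proves (16). ∎

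**Lemma 3.**

*(a) For all $\lambda>0$ and $\theta$, $\|\Psi_\theta^*(H+\lambda)^{-1}\Psi_\theta\|\le C\lambda^{-1+1/d}$. In particular $[\psi_\theta v]\le C|v|$.*

*(b) Let $A$ be continuous, even and positive definite. Then $\psi_\theta^*G_A\psi_\theta\to Q_\theta[a_A]$ uniformly in $\theta$. For $f=gP^{1/2}\mathbf 1$, where $\mathbf 1$ is the all-ones vector,*
$$\langle f,G_Af\rangle\to\int\mathbf 1^T(P^{-1}+c_da_A)^{-1}\mathbf 1\,d\omega.$$

*(c) If $\kappa\min_\pm|\theta_\kappa\pm\theta'_\kappa|\to\infty$, then $\psi_{\theta_\kappa}^*G_I\psi_{\theta'_\kappa}\to0$.*

*Proof.* (a) We use the inequality $\|f-e^{t\Delta}f\|_1\le C\sqrt t\,\|f\|_{BV}$ (Ledoux, 2003). Pairing with $f$ at $t=\ell^{-2}$ gives

$$\|1_{L>\ell}f\|^2\le C\|f\|_\infty\|f\|_{BV}/\ell\tag{17}$$

for $\ell\ge2$. For $\ell<2$ this follows from $\|f\|^2\le\|f\|_\infty\|f\|_1$. By Lemma 2, $(I+h^{-d}H)^{-1}\preceq C\min(1,(hL)^d)$ for every $h>0$. Summing (17) dyadically bounds the quadratic form of this operator by $Ch\|f\|_\infty\|f\|_{BV}$. Both norms are uniformly bounded for $f=\Psi_\theta v$ with $|v|=1$. Taking $\lambda=h^d$ proves (a).

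The same summation gives a cutoff estimate. If $\beta\in C_c^\infty(0,\infty)$ takes values in $[0,1]$ and equals $1$ on $[1/M,M]$, then $[(1-\beta(hL))\psi_\theta v]^2\le C|v|^2/M$. Since $G_A\preceq CG_I$, in (b) and (c) we may replace $\psi_\theta$ by $\beta(hL)\psi_\theta$ and let $M\to\infty$ at the end.

(b) If $\lambda^{-1}A'\preceq A\preceq\lambda A'$, then $\lambda^{-1}G_{A'}\preceq G_A\preceq\lambda G_{A'}$. We may therefore assume that $A$ is smooth. The claim about $f$ follows from (3) and (16), since (3) implies $\|g-\beta(hL)g\|\to0$.

For the first claim it suffices to consider sequences $\theta_\kappa\to\theta$. Suppose that $\theta$ is not cutting. As $d\ge3$, either $1_{B_{\theta_\kappa}}$ or its complement tends to zero in $BV$. A smooth function $f$ has $[f]^2=O(h^d)$. The estimate in (a) then shows that the limit is $0=Q_\theta$.

Suppose that $\theta$ is cutting. Near the kink use coordinates $(y,z)$, where $y\in C_{\theta_\kappa}$ and $z$ is the signed distance. Away from the origin, the Fourier transform of $1_{z>0}$ is $1/(i\zeta)$. For smooth $\varphi$ and $b\in C_c^\infty(T^*\mathbb S\setminus0)$, computing in these coordinates and using (P2) gives

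$$\mathrm{Op}(b)(\varphi1_{B_{\theta_\kappa}})=\Big(\frac1{2\pi}\int e^{i\zeta z/h}\,b(y,\zeta\mathbf n)\frac{d\zeta}{i\zeta}\Big)\varphi(y)+O_{L^2}(h).\tag{18}$$

The main term is a Schwartz function of $z/h$, uniformly in $y$ and $\kappa$. Outside a fixed neighborhood of the kink the left side is $O(h)$. Since $\kappa^d/m\sim1/(\mu h)$, all $O(h)$ errors become $O(h^{1/2})$ for $\psi_\theta$. By (16), (18) and Plancherel's identity in $z$,

$$\psi_{\theta_\kappa}^*\beta(hL)G_A\beta(hL)\psi_{\theta_\kappa}\to\frac1{2\pi\mu}\int_{C_\theta}\int_{\mathbb R}\frac{\beta(|\zeta|)^2}{\zeta^2}X_y^T\big(P^{-1}+c_da_A|\zeta|^{-d}\big)^{-1}X_y\,d\zeta\,dy.$$

Letting $M\to\infty$ gives $Q_\theta[a_A]$, which is continuous in $\theta$.

(c) Pass to a subsequence on which both neurons converge. If either limit is not cutting, use (b) and Cauchy–Schwarz.

Otherwise apply (16) and (18) to $\beta(hL)\psi_{\theta_\kappa}v$ and $G_I\beta(hL)\psi_{\theta'_\kappa}v'$. Up to $L^2$ errors that are small for large $M'$, these functions are bounded by $Ch^{-1/2}$ and supported within $M'h$ of their kinks. It suffices to show that the two neighborhoods intersect in volume $o(h)$.

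Write $\theta'_\kappa=\theta_\kappa\cos\vartheta+\theta''_\kappa\sin\vartheta$ with a unit vector $\theta''_\kappa\perp\theta_\kappa$, which we may assume converges to $\theta''$. On the intersection, $|\theta''_\kappa\cdot\tilde x|\le2M'h/\sin\vartheta\to0$. By (G1), the set $\{\theta''\cdot\tilde y=0\}$ is null in the limit of $C_{\theta_\kappa}$. So the intersection has thickness $O(h)$ and lies over a part of the kink of area $o(1)$. ∎

**Lemma 4.** *Let $u_\theta=G_I^{1/2}\psi_\theta$. Uniformly over $\|f\|\le1$,*
$$m\,\mathbb E|u_\theta^*f|^2\le1,\qquad m\,\mathbb E|u_\theta^*f|^4\to0.$$

*Proof.* The first bound says that $G_I^{1/2}\kappa^dHG_I^{1/2}\preceq I$.

For the second, fix $\delta>0$. Let $E=\{\theta:|u_\theta^*f|>\delta\}$ and $v_\theta=u_\theta^*f/|u_\theta^*f|$. Then $\delta\Pr(E)\le\|\mathbb E[1_Eu_\theta v_\theta]\|$. By Lemma 3(c) there is $M$ such that, for large $\kappa$, we have $\|u_\theta^*u_{\theta'}\|\le\delta^2/2$ unless $\theta'$ is within $M/\kappa$ of $\pm\theta$. Squaring and using Lemma 3(a),
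$$\delta^2\Pr(E)^2\le\tfrac12\delta^2\Pr(E)^2+C\Pr(E)(M/\kappa)^d.$$
Thus $\Pr(E)\le C_\delta\kappa^{-d}$, and $m\,\mathbb E|u_\theta^*f|^4\le\delta^2+Cm\Pr(E)=\delta^2+o(1)$. ∎

## C. Convergence analysis: proof of Theorem 1

### C.1. Proof strategy

Let $\phi(x)=m^{-1/2}(v_r1_{B_{\theta_r}}(x)\tilde x)_{r\le m}$ be the gradient of (1) at initialization. We first solve a ridge problem for these features and then recover GD from it. For a weight $P$ let

$$J_\kappa(P)=\min_{w_1,\dots,w_N}\ \sum_{i,j}\int P_{ij}\,(g-w_i\cdot\phi)(g-w_j\cdot\phi)\,dx+\kappa^{-d}\sum_i|w_i|^2.\tag{19}$$

**Theorem 3.** *Let $P$ be a regular weight, and let $a$ be the fixed point of (14) with $\epsilon=0$. Then, in probability,*
$$J_\kappa(P)\to\mathcal J(P):=\int\mathbf 1^T(P^{-1}+c_da)^{-1}\mathbf 1\,d\omega.$$

Two supporting lemmas are deferred to C.4.

### C.2. Proof of Theorem 3

**Step 0: smooth weights suffice.** Take a smooth partition of unity $\{\chi_i\}$ subordinate to small balls with centers $y_i$. Let $\lambda_i$ be the least number with $\lambda_i^{-1}P(y_i)\preceq P\preceq\lambda_iP(y_i)$ on the $i$th ball. The smooth weights $P^\pm=\sum_i\chi_i\lambda_i^{\pm1}P(y_i)$ enclose $P$. As the balls shrink, they converge to $P$ at its continuity points, with uniform bounds. Now $J_\kappa$ increases in $P$, and $\mathcal J(P^\pm)\to\mathcal J(P)$ by Lemma 1. So assume that $P$ is smooth.

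Writing $\psi_r=\psi_{\theta_r}$, the ridge formula gives
$$J_\kappa(P)=\langle f_g,Gf_g\rangle,\qquad f_g=gP^{1/2}\mathbf 1,\qquad G=\Big(I+\sum_r\psi_r\psi_r^*\Big)^{-1}.$$
Fix $\epsilon\in(0,1]$. Let $R=(G^{-1}+\epsilon\kappa^dH)^{-1}$, and let $R_r$ be the same operator without the $r$th term of the sum. Both are at most $\epsilon^{-1}G_I$.

**Step 1: concentration.** An operator $Y$ with $0\preceq Y\preceq\epsilon^{-1}G_I$ equals $G_I^{1/2}Y'G_I^{1/2}$ with $\|Y'\|\le1/\epsilon$. By Lemma 4, uniformly over such $Y$ and over $[f]\le1$,

$$m\,\mathbb E_\theta|\psi_\theta^*Yf|^2\le\epsilon^{-2},\qquad m\,\mathbb E_\theta|\psi_\theta^*Yf|^4\to0.\tag{20}$$

Put $q_r=\psi_r^*R_r\psi_r$. The Woodbury identity gives
$$R_r-R=R_r\psi_r(I+q_r)^{-1}\psi_r^*R_r,\qquad\psi_r^*R=(I+q_r)^{-1}\psi_r^*R_r.$$
Hence $0\le\langle f,(R_r-R)f\rangle\le|\psi_r^*R_rf|^2$. By (20) and the Efron–Stein inequality, both $\langle f,(R-\mathbb ER)f\rangle$ and $\langle f,(R_1-R)f\rangle$ tend to zero in mean square, uniformly over deterministic $f$ with $[f]\le1$. Polarization gives the same for bilinear forms.

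Let $\bar q(\theta)=\psi_\theta^*(\mathbb ER)\psi_\theta$. By Lemma 3(a),
$$\sup_\theta\mathbb E\|\psi_\theta^*R_1\psi_\theta-\bar q(\theta)\|^2\to0.$$

**Step 2: a deterministic equivalent.** Let $A^0=(I+\bar q)^{-1}$, $A_\kappa=\epsilon I+A^0$ and $\bar G=G_{A_\kappa}\preceq\epsilon^{-1}G_I$. Then
$$R-\bar G=\bar G\Big(\kappa^dH_{A^0}-\sum_r\psi_r\psi_r^*\Big)R.$$
Since $R_1$ is independent of $\theta_1$,

$$\begin{aligned}\mathbb E\langle f,(R-\bar G)f\rangle={}&m\,\mathbb E\Big[(\psi_1^*\bar Gf)^T\big(A^0(\theta_1)-(I+q_1)^{-1}\big)\psi_1^*R_1f\Big]\\&+\big\langle\kappa^dH_{A^0}\bar Gf,\ \mathbb E(R-R_1)f\big\rangle.\end{aligned}$$

Let $[f]\le1$. The second term tends to zero by Step 1, because $[\kappa^dH_{A^0}\bar Gf]\le1/\epsilon$. In the first term the middle matrix has norm at most $\|q_1-\bar q(\theta_1)\|$. Apply Cauchy–Schwarz, condition on $\theta_1$, and use (20). This bounds the term by
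$$\epsilon^{-2}\sup_\theta\big(\mathbb E\|\psi_\theta^*R_1\psi_\theta-\bar q(\theta)\|^2\big)^{1/2}\to0.$$
Together with Step 1 we obtain

$$\sup_{[f]\le1}\mathbb E|\langle f,(R-G_{A_\kappa})f\rangle|\to0.\tag{21}$$

In particular $\bar q(\theta)=\psi_\theta^*G_{A_\kappa}\psi_\theta+o(1)$ uniformly in $\theta$.

**Step 3: identifying $A_\kappa$.** Let $a^\epsilon$ be the fixed point of (14), and put $Q_\theta=Q_\theta[a^\epsilon]$ and $A_*=\epsilon I+(I+Q_\theta)^{-1}$. This field is continuous and even, and $a_{A_*}=a^\epsilon$.

Let $\lambda_\kappa\le2/\epsilon$ be the least number with $\lambda_\kappa^{-1}A_*\preceq A_\kappa\preceq\lambda_\kappa A_*$, and fix $\lambda>\limsup\lambda_\kappa$. For large $\kappa$ we have $G_{\lambda A_*}\preceq G_{A_\kappa}\preceq G_{A_*/\lambda}$. By Step 2 and Lemma 3(b), uniformly in $\theta$,
$$\lambda^{-1/d}Q_\theta-o(1)\preceq\bar q(\theta)\preceq\lambda^{1/d}Q_\theta+o(1).$$
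Substituting in the definition of $A_\kappa$ gives $\limsup\lambda_\kappa\le\lambda^{1/d}$. Therefore $\lambda_\kappa\to1$.

By (21) and Lemma 3(b), $\langle f_g,Rf_g\rangle$ converges in $L^1$ to
$$\mathcal J_{\epsilon,\mu}=\int\mathbf 1^T(P^{-1}+c_da^\epsilon)^{-1}\mathbf 1\,d\omega.$$

**Step 4: removing $\epsilon$.** We have $G\succeq R$, and $\mathcal J_{\epsilon,\mu}\to\mathcal J(P)$ as $\epsilon\to0$. Hence $\mathbb E(\mathcal J(P)-J_\kappa(P))_+\to0$. It remains to show that $\limsup\mathbb EJ_\kappa(P)\le\mathcal J(P)$.

Fix $\delta\in(0,1)$. Split the neurons into groups of sizes $m_1=\lceil(1-\delta)m\rceil$ and $m_2=m-m_1$. Let $Y_i$ be $I$ plus $\kappa^d$ times the average of $\Psi\Psi^*$ over group $i$. Then $G^{-1}=\frac{m_1}mY_1+\frac{m_2}mY_2$. Put $R'=(Y_1+\epsilon\kappa^dH)^{-1}$ and decompose
$$f_g=f'+f'',\qquad f'=Y_1R'f_g,\qquad f''=\epsilon\kappa^dHR'f_g.$$
The first part satisfies $\langle f',Gf'\rangle\le(1-\delta)^{-1}\langle f_g,R'f_g\rangle$. The second part is independent of group 2, so Lemma 5 gives
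$$\mathbb E\big[\langle f'',Gf''\rangle\mid Y_1\big]\le C_\delta[f'']^2\le C_\delta\,\epsilon^2\kappa^d\langle R'f_g,HR'f_g\rangle\le C_\delta\,\epsilon\,\langle f_g,R'f_g\rangle.$$
By the triangle inequality and Step 3 for group 1,
$$\limsup\mathbb EJ_\kappa(P)\le\big((1-\delta)^{-1/2}+\sqrt{C_\delta\epsilon}\big)^2\mathcal J_{\epsilon,(1-\delta)\mu}.$$
Let $\epsilon\to0$ and then $\delta\to0$, using Lemma 1. ∎

### C.3. Proof of Proposition 1 and Theorem 1

Existence and uniqueness of $a_s$ are in Lemma 1. Define
$$\mathcal Hf(x)=\kappa^d\int\phi(x)\cdot\phi(y)\,f(y)p(y)\,dy.$$
This operator is self-adjoint on $L^2(p)$, with spectrum in $[0,2\kappa^d]$. On that interval $(1-\eta\lambda/\kappa^d)^t-e^{-T\lambda}\to0$ uniformly. By Lemma 6 we may therefore replace $r_t$ by $e^{-T\mathcal H}g$.

Let $\varphi_s(\lambda)=1/(1+s\lambda)$. By uniqueness of Stieltjes transforms, these functions span a dense subspace of $C_0[0,\infty)$. For $N=1$ we have $J_\kappa(sp)=s\langle g,\varphi_s(\mathcal H)g\rangle_p$. So Theorem 3 gives
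$$\langle g,\varphi_s(\mathcal H)g\rangle_p\to\int\frac{p\,d\omega}{1+c_d\,s\,p\,a_s}.$$
By density, $\langle g,\varphi(\mathcal H)g\rangle_p$ converges for every $\varphi\in C_0$ to a deterministic positive linear functional of $\varphi$.

Let $p$ be continuous at $x$. In normal coordinates $z$ at $x$, take $g$ to be $\cos(\kappa u\cdot z)$ times a normalized bump of width $\kappa^{-1/2}$. Its profile is concentrated on $(x,\pm u)$. The Riesz representation theorem then gives the measure in (8), and letting $s\to0$ shows that its mass is one. This proves Proposition 1.

For general $g$ it follows that $\langle g,\varphi(\mathcal H)g\rangle_p\to\int p\int\varphi\,d\nu_{x,u}\,d\omega$. Taking $\varphi=e^{-2T\lambda}$ gives (11). If $\chi$ is regular, approximation by smooth functions shows that $\chi g$ has profile $\chi^2\omega$. Polarizing with the targets $(1\pm\chi/p)g$ gives (10).

For (12), take $N=2$ and
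$$P_\delta=\begin{pmatrix}s_1p&\delta\chi\\ \delta\chi&s_2p\end{pmatrix},\qquad\mathcal B_\kappa(\varphi,\varphi')=\int\chi\,\big(\varphi(\mathcal H)g\big)\big(\varphi'(\mathcal H)g\big)dx.$$
At $\delta=0$ the optimal residuals in (19) are $\varphi_{s_i}(\mathcal H)g$. Using them as competitors gives, for small $\delta$ of either sign,
$$J_\kappa(P_\delta)\le J_\kappa(P_0)+2\delta\,\mathcal B_\kappa(\varphi_{s_1},\varphi_{s_2}).$$
By Theorem 3 and the differentiability in Lemma 1, $\mathcal B_\kappa(\varphi_{s_1},\varphi_{s_2})\to\frac12\partial_\delta\mathcal J(P_\delta)|_{\delta=0}$.

The forms $\mathcal B_\kappa$ are uniformly bounded on $C_0\times C_0$. They therefore converge pointwise in probability to a deterministic bounded form $\mathcal B$. This proves (12) with $\mathcal E_\chi(T)=\mathcal E_\chi(T,T)$, where $\mathcal E_\chi(T_1,T_2)=\mathcal B(e^{-T_1\lambda},e^{-T_2\lambda})$. Since $\varphi_s=\frac1s\int_0^\infty e^{-T/s}e^{-T\lambda}dT$, this is the unique bounded continuous function on $(0,\infty)^2$ with

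$$\iint e^{-T_1/s_1-T_2/s_2}\,\mathcal E_\chi(T_1,T_2)\frac{dT_1dT_2}{s_1s_2}=\frac12\,\partial_\delta\mathcal J(P_\delta)\Big|_{\delta=0}.\tag{22}$$

∎

### C.4. Supporting lemmas

**Lemma 5.** *Let $\hat H$ be the average of $\Psi_\theta\Psi_\theta^*$ over $k\asymp\kappa^{d-1}$ independent neurons. Then $\mathbb E(I+\kappa^d\hat H)^{-1}\preceq CG_I$ for large $\kappa$.*

*Proof.* Choose $J$ with $2^{J+1}\le k<2^{J+2}$. Form disjoint batches of sizes $2^j$, $1\le j\le J$, with averages $\hat H_j$. For a large constant $M$ put
$$\lambda_j=M2^{-jd/(d-1)},\qquad\|f\|_j^2=\langle f,(H+\lambda_j)^{-1}f\rangle.$$
Given $f=f_J$, define downward $z_j=(H+\lambda_j)^{-1}f_j$ and $f_{j-1}=(H-\hat H_j)z_j$. Then
$$f=f_0+\sum_{j=1}^J(\lambda_jz_j+\hat H_jz_j).$$
Batch $j$ is independent of $z_j$. By Lemma 3(a), for $M$ large,
$$\mathbb E\|f_{j-1}\|_{j-1}^2\le C2^{-j}\lambda_{j-1}^{-1+1/d}\,\mathbb E\langle z_j,Hz_j\rangle\le\tfrac1{16}\mathbb E\|f_j\|_j^2.$$

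Let $\|\cdot\|_*$ be the norm defined by $(I+\kappa^d\hat H)^{-1}$. We have $\|\lambda_jz_j\|_*^2\le\lambda_j\|f_j\|_j^2$ and $\|f_0\|_*^2\le C\lambda_0\|f_0\|_0^2$. Since $\kappa^d\hat H\succeq c\hat H_j/\lambda_j$, also
$$\mathbb E\|\hat H_jz_j\|_*^2\le C\lambda_j\,\mathbb E\langle z_j,\hat H_jz_j\rangle\le C\lambda_j\,\mathbb E\|f_j\|_j^2.$$
Finally, $\lambda_j\le4^{J-j}\lambda_J$ and $\lambda_J\asymp\kappa^{-d}$. Therefore
$$(\mathbb E\|f\|_*^2)^{1/2}\le C\sqrt{\lambda_J}\sum_{j=0}^J2^{-(J-j)}\|f\|_J\le C[f].\qquad∎$$

**Lemma 6.** *Under (2), $\|r_t-(I-\eta\kappa^{-d}\mathcal H)^tg\|\to0$ in probability.*

*Proof.* Let $\Sigma=\int\phi\phi^Tp\,dx$, let $\hat\Sigma$ be its empirical version, and put $\lambda=\kappa^{-d}$.

*Leverage.* A kink meets a given cap of radius $2/\kappa$ with probability $O(1/\kappa)$, and $m/\kappa\ge c\kappa$. By a Chernoff bound and a union bound over a net, with probability tending to one every cap of radius $1/\kappa$ meets at most $Cm/\kappa$ kinks. On this event $|\phi(x)-\phi(y)|^2\le C/\kappa$ for $y$ in the cap around $x$. Averaging over $y$ gives, for every $w$,
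$$(w\cdot\phi(x))^2\le C\kappa^{d-1}w^T\Sigma w+C|w|^2/\kappa.$$
Thus $\phi(x)^T(\Sigma+\lambda)^{-1}\phi(x)\le C\kappa^{d-1}$ for all $x$. Condition on such neurons. By the matrix Chernoff bound (Tropp, 2012), $\hat\Sigma+\lambda\succeq\frac12(\Sigma+\lambda)$, except with probability at most $m(d+1)e^{-cn/\kappa^{d-1}}\to0$.

*Sampling.* Let $w_j$ and $\hat w_j$ be the population and empirical GD iterates of the linear model $w\cdot\phi$, started at zero. Their difference $e_j=\hat w_j-w_j$ satisfies $e_{j+1}=(I-\eta\hat\Sigma)e_j+\eta\zeta_j$. Here $\zeta_j$ is the empirical mean of $\phi\,(g-w_j\cdot\phi)$ minus its expectation. The iterate $w_j$ does not depend on the sample, so
$$\mathbb E|(\Sigma+\lambda)^{-1/2}\zeta_j|^2\le C\kappa^{d-1}/n.$$
Using $\|\eta\hat\Sigma(I-\eta\hat\Sigma)^k\|\le1/(k+1)$,
$$|\Sigma^{1/2}e_t|\le2\sum_{j<t}\Big(\frac1{t-j}+\eta\lambda\Big)|(\Sigma+\lambda)^{-1/2}\zeta_j|=O_{\Pr}\Big(\log\kappa\sqrt{\kappa^{d-1}/n}\Big),$$
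which tends to zero.

*Linearization.* The singular value decomposition gives $|\hat w_j|^2\le\eta j\cdot\frac1n\sum_ig(x_i)^2$. So with probability tending to one, $|\hat w_j|\le M:=\kappa^{d/2}\log\kappa$ for all $j\le t$. Except with probability $O(mnM/\tau)\to0$, we have $|W_r^{(0)}\cdot\tilde x_i|>\sqrt2M$ for all $r$ and $i$. By induction no activation changes on the sample, and $W^{(j)}=W^{(0)}+\hat w_j$.

At any $x$,
$$|f(x;W^{(t)})-\hat w_t\cdot\phi(x)|^2\le\frac{2M^2}m\,\#\{r:|W_r^{(0)}\cdot\tilde x|\le\sqrt2M\}.$$
The expected integral of the right side is $O(M^3/\tau)\to0$. ∎

## D. Proofs of Proposition 2 and Theorem 2

Here $N=1$. If the right side of (8) converges to $\varphi_s(\lambda_0)$ for all $s$, then $F(T)\to e^{-T\lambda_0}$, by the density argument of C.3. We use this without further comment, also after rescaling time.

### D.1. Proof of Proposition 2

(a) Let $z=(s\sup p)^{1-1/d}/\mu$ and $\underline a=\min a_s\le1$. Then $\|Q_\theta\|\le Cz\,\underline a^{-1/d}$, and (6) gives $1\le\underline a+Cz\,\underline a^{1-1/d}$. Hence

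$$\underline a\ge1-Cz\qquad\text{and}\qquad\underline a\ge(1+Cz)^{-d/(d-1)}.\tag{23}$$

(b) Put $\tilde s=s\mu^{-d/(d-1)}$ and $b=\tilde s\,a_s$. The system becomes
$$b=\tfrac12\mathbb E_{x,u}\Big[\tilde x^T\Big(\tilde s^{-1}I+e_d\int_{C_\theta}p^{1-1/d}b^{-1/d}\,\tilde y\tilde y^Tdy\Big)^{-1}\tilde x\Big].$$
The right side is an increasing contraction in $b$ and increases with $\tilde s$. So $b$ increases with $\tilde s$.

The matrix $\int_{C_\theta}\tilde y\tilde y^T$ has rank $d$. By symmetry, the quadratic form of its pseudoinverse equals $d/|C_\theta|$ at every $\tilde x$ with $x\in C_\theta$. By (5), $\mathbb E_{x,u}|C_\theta|^{-1}<\infty$. Thus $\max b\le C(\max b)^{1/d}$, and $b$ is bounded uniformly in $\tilde s$. Let $\alpha$ be its limit. Letting $s\to\infty$ in (8) gives $\nu_{x,u}(\{0\})$, which is the limit of $F$.

(c) Let $p'\ge p$, with solutions $a',Q'$ and $a,Q$. By Lemma 1, $a'\le a\le1$. Hence $Q'_\theta\succeq Q_\theta+D_\theta$, where
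$$D_\theta=\frac{e_d}\mu\int_{C_\theta}\big((sp')^{1-1/d}-(sp)^{1-1/d}\big)\tilde y\tilde y^Tdy.$$
For $Y=I+Q_\theta$, the Woodbury identity gives
$$Y^{-1}-(Y+D_\theta)^{-1}\succeq Y^{-1}D_\theta Y^{-1}/(1+\|D_\theta\|).$$
For $x\in C_\theta$ the vector $Y^{-1}\tilde x$ lies in $\theta^\perp$. Writing $\ell$ for the least eigenvalue on $\theta^\perp$, we get

$$a(x,u)-a'(x,u)\ge\frac{\mathbb E_{x,u}\,\ell(D_\theta)}{(1+\sup_\theta\|Q'_\theta\|)^3}.\tag{24}$$

This is positive by (G1) and (G2).

(d) If $p$ is uniform, $a_s$ is constant by uniqueness and rotation invariance.

Conversely, suppose that $a_s$ is constant. Then $Q_\theta=\int_{C_\theta}\varphi\,\tilde y\tilde y^T$ with $\varphi$ proportional to $p^{1-1/d}$. Define $\bar Q_\theta$ in the same way from the mean $\bar\varphi$ of $\varphi$. By (5) and (6),
$$\mathbb E\operatorname{tr}[(Q-\bar Q)(I+Q)^{-1}]=2\gamma_d\,a_s\int(\varphi-\bar\varphi)\,dx=0.$$
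By rotation invariance, the same holds with $(I+\bar Q)^{-1}$. Subtracting,
$$\mathbb E\big\|(I+\bar Q)^{-1/2}(Q-\bar Q)(I+Q)^{-1/2}\big\|_F^2=0.$$
So $Q=\bar Q$ almost surely. Taking traces, $\varphi-\bar\varphi$ integrates to zero over almost every kink. Integrating over radii and using continuity in the center, it integrates to zero over every cap. By Lebesgue differentiation it vanishes a.e. ∎

### D.2. Proof of Theorem 2

Let $\bar p$ be the density outside $\Omega$. It stays between two positive constants. Since $a\le1$, for $s=s'/p^*$ we have

$$Q_\theta\succeq\frac{c(s')}{\mu\,(p^*)^{1-1/d}}\int_{C_\theta\setminus\Omega}\tilde y\tilde y^Tdy.\tag{25}$$

(i) Suppose that $\mu(p^*)^{1-1/d}\to\infty$. By (23), $a_{s'/p^*}\to1$ uniformly for each $s'$. Thus $F(T/p^*)\to e^{-c_dT}$ on $\Omega$.

Outside $\Omega$, take $s=2T/(3p^*)$ and use $e^{-3s\lambda}\le\varphi_s\varphi_{2s}=2\varphi_{2s}-\varphi_s$. By (8),
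$$s\,F(2T/p^*)\le\frac{2s}{1+2c_ds\bar p\,a_{2s}}-\frac s{1+c_ds\bar p\,a_s}\to0$$
uniformly there. Now (11) gives
$$\mathcal E_{1_\Omega}(T/p^*)\le\frac1{p^*}\int pF(2T/p^*)\,d\omega\to e^{-2c_dT}\frac{|\Omega|}{|\mathbb S|}.$$
Expanding the square in $\mathcal D(T)$ and using (10) shows that $\mathcal D(T)\to0$.

Conversely, suppose that $\mu(p^*)^{1-1/d}$ is bounded along a subsequence. By (25), (G1) and (G2), along it $a_{1/p^*}\le a^\circ$ for a fixed function $a^\circ<1$. By (8),
$$\int_0^\infty e^{-T}\int_\Omega\big(F(T/p^*)-e^{-c_dT}\big)\,d\omega\,dT\ge c>0.$$
By (10) and Cauchy–Schwarz, the inner integral is at most $\min(1,\sqrt{\mathcal D(T)})$. So $\mathcal D(T)$ cannot tend to zero for all $T$.

(ii) Fix $s'$ and write $a=a_{s'/p^*}$. We show that $a\to V$ on $\Omega$.

We first bound $a$ from below. Let $\delta(x)$ be the distance from $x$ to the complement of $\Omega$, and let $b=\inf_{x\in\Omega,u}a(x,u)/\delta(x)^d>0$. The kink (4) has geodesic radius $\arctan(\rho/|Z|)$. This is at most $\delta(x)/4$ with probability at least $c\,\delta(x)^d$. On such a kink $\delta(y)\ge\delta(x)/2$, so for $\mu\ge1$,
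$$\|Q_\theta\|\le C\mu^{-1}\delta(x)^{d-2}\,b^{-1/d}\delta(x)^{-1}\le Cb^{-1/d}.$$
Here we used $d\ge3$. By (6), $b\ge c/(1+Cb^{-1/d})$. Hence $b\ge c'>0$, independently of $p^*$ and $\mu\ge1$.

If $C_\theta\subset\Omega$, it follows that $Q_\theta=O(1/\mu)\to0$. If $C_\theta$ meets the interior of the complement, then (25) and (G1) give $\tilde x^T(I+Q_\theta)^{-1}\tilde x\to0$ for $x\in C_\theta$. The remaining kinks are tangent to $\partial\Omega$. They have probability zero under (4), by Sard's theorem for the map $y\mapsto u\cdot y/(1-x\cdot y)$ on $\partial\Omega$. Dominated convergence in (6) gives $a\to V$.

(iii) Take $s=1$ and $p'=p+p^*1_\Omega$. For $\chi=1_\Omega$, using the minimizer for $p$ as a competitor for $p'$ gives
$$J_\kappa(p')\le J_\kappa(p)+p^*\mathcal B_\kappa(\varphi_1,\varphi_1).$$
The form $\mathcal B$ is positive semidefinite, and $\varphi_1=\int_0^\infty e^{-T}e^{-T\lambda}dT$. By Jensen's inequality and Theorem 3,
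$$\int_0^\infty e^{-T}\mathcal E_{1_\Omega}(T)\,dT\ge\mathcal B(\varphi_1,\varphi_1)\ge\frac{\mathcal J(p')-\mathcal J(p)}{p^*}.$$

Since $\mu\ge1$, (23) bounds $\|Q'_\theta\|$ by a constant. Then (24) gives
$$a-a'\ge c\,\mu^{-1}(p^*)^{1-1/d}\;\mathbb E_{x,u}\,\ell\Big(\int_{C_\theta\cap\Omega}\tilde y\tilde y^Tdy\Big).$$
The last factor is positive and does not depend on $p^*$ or $\mu$.

In passing from $p$ to $p'$, the integrand $(p^{-1}+c_da)^{-1}$ of $\mathcal J$ increases everywhere. Outside $\Omega$ it increases by at least $c(a-a')$. Therefore $\mathcal J(p')-\mathcal J(p)\ge c\,\mu^{-1}(p^*)^{1-1/d}$, which proves (iii). ∎
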